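# Router-Norm Pruning of Fine-tuned Sparse Mixture-of-Experts Needs No Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

A fine-tuned mixture of experts (MoE) can be compressed by deleting the experts whose routers changed least in $l_2$ norm. Chowdhury et al. (2024) proved that this rule preserves zero test error on a binary task with $d$-dimensional tokens. Their guarantee needs $k=O(\sqrt d)$ experts, batches of size $\Omega(d^2)$, and a second round of fine-tuning to reach high pruning ratios. We remove all three requirements. For any number of experts, the same rule can prune down to one expert per class, with no retraining and zero test error. When $\kappa=O(d)$ experts per class are kept, $O(\kappa\log(2\kappa/\delta))$ training samples suffice with probability $1-\delta$. The theorem also covers multiple classes and non-orthogonal tokens. Examples show that the bound on $\kappa$ and the permitted amount of fine-tuning are tight up to constants, and that the sample size is tight up to a logarithm.

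## 1 Introduction

A sparse MoE layer contains many feed-forward experts, each with a router that decides which tokens it processes (Shazeer et al., 2017; Zhou et al., 2022). Every expert must be stored at deployment, although a downstream task may need few of them.

Chowdhury et al. (2024) proposed to rank the experts by the change of the router's norm during fine-tuning. They proved two guarantees for $k=O(\sqrt d)$ experts and batches of size $\Omega(d^2)$. Without retraining, the pruning ratio may be as large as the fraction of *unimportant* experts, those whose pre-trained routers almost never select the token that determines the label (their Theorem 4.3). With post-pruning fine-tuning, it may be $1-O(1/k)$ (their Theorem 4.5).

The first guarantee allows no pruning if every router selects that token occasionally. Such a partially proficient expert can outrank an important one, and the earlier analysis retrains it to ensure that it is useful. This leaves the following question.

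> *Does a large change in the router's norm already certify that the expert can serve its class alone?*

We show that it does, and we determine when the certificate breaks down.

**1. Maximal pruning without retraining.** Theorem 4.4 and Corollary 4.5 strengthen both earlier guarantees. In the binary, orthonormal setting, the comparison is as follows.

| | Chowdhury et al. (2024) | This paper |
|---|---|---|
| Pruning ratio without retraining | fraction of unimportant experts | $1-2/k$ |
| Experts before pruning | $O(\sqrt d)$ | arbitrary |
| Experts kept per class, $\kappa$ | $O(\sqrt d)$ | $O(d)$ |
| Samples | $\Omega(d^2)$ per batch | $O(\kappa\log(2\kappa/\delta))$ in total |

**2. Matching limits.** The relevant amount of fine-tuning is $\Lambda=m\eta_r\eta_eT^2$. Here $m$ is the expert width, $\eta_r$ and $\eta_e$ are the router and expert learning rates, and $T$ is the number of steps. With $\tilde O(d)$ samples, pruning succeeds for all $\Lambda$ from a constant up to order $d^{3/2}\log d$. Both ends are tight. Beyond the upper end, the pruned model can have error $1/2$ while the unpruned model has none (Theorem 5.1).

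## 2 Related Works

**Pruning experts.** Chen et al. (2022a) and Koishekenov et al. (2023) prune by routing statistics, the former down to one expert per layer in experiments. Yang et al. (2026) bound the output perturbation caused by a pruning mask. Janati et al. (2026) test the absolute change in router norm on language models, and point out that the existing theory covers only the signed change. In our model, the guarantee holds for both scores.

**Generalization analyses of MoE.** Chen et al. (2022b) and Chowdhury et al. (2023) analyze feature learning with sample-level and patch-level routing. The closest work is Chowdhury et al. (2024). From it we take the architecture, the pruning rule, the assumptions on important experts, and the idea that such an expert learns before its router does. Chowdhury et al. (2026a,b) adapt that framework to quantization and to analog hardware, where the experts are kept. The quantization analysis still uses batches of size $\tilde\Omega(d^2)$.

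**Dynamics of softmax selection.** Logarithmic growth of weights under exponentially decaying gradients is familiar from Soudry et al. (2018). Tarzanagh et al. (2023) relate growing attention norms to token selection. Oymak et al. (2023) and Wu et al. (2025) show that a few gradient steps can identify relevant tokens in attention models. The additional ingredient here is a converse: whatever its initial proficiency, an expert can acquire a large router only by specializing.

## 3 Method

### 3.1 The Mixture-of-Experts Architecture

An input $x$ has tokens $x^{(1)},\dots,x^{(n)}\in\mathbb R^d$. Expert $s\in[k]$ has a router $w_s$ and neurons $v_{s,1},\dots,v_{s,m}$, all in $\mathbb R^d$. We call $\langle w_s,z\rangle$ the *logit* of a token $z$.

We use expert-choice routing with $2\le l<n$. Each expert selects the $l$ tokens with the largest logits, with ties broken arbitrarily. The gates $G^{(s)}_j$ are the softmax of the selected logits and are zero on the other tokens. The expert outputs

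$$F_s(x)=m\sum_{j}G_j^{(s)}h_s(x^{(j)}),\qquad h_s(z)=\frac1m\sum_{r=1}^m\mathrm{ReLU}(\langle v_{s,r},z\rangle).\tag{1}$$

A fixed head partitions the experts into groups $S_1,\dots,S_K$, one for each class. The score of class $c$ is $f_c=\sum_{s\in S_c}F_s$. An input of class $y$ is classified correctly if $f_y>f_c$ for all $c\ne y$. For $K=2$, the difference $f_1-f_2$ is the network of Chowdhury et al. (2024).

### 3.2 Expert Pruning Method

After $T$ steps, compute

$$\Delta_s=\|w_s^{(T)}\|-\|w_s^{(0)}\|.$$

In each $S_c$, keep the $k_c\ge1$ experts with the largest $\Delta_s$, and let $\hat f_c$ be the sum of their outputs. No training follows.

Put $\kappa=\max_ck_c$. We assume $k_c\ge\kappa/L$ for a fixed $L\ge1$, which holds when groups of comparable size are pruned at a common ratio. A class with no expert is never classified correctly, so the largest possible pruning ratio is $1-K/k$.

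## 4 Theoretical Guarantees of the Expert Pruning Method

### 4.1 Key Theoretical Findings

**(I) The router norm of an important expert grows by at least $\log\Lambda-O(1)$.** Its neurons learn the task-specific pattern at a linear rate.

**(II) An expert that fails to specialize moves its router less.** This holds for every initial proficiency.

**(III) The pruned model needs no retraining.** In each class, either the important expert is kept, or all the kept experts rank at least as high and are therefore specialized.

### 4.2 The Analysis Setup

**The data model.** Tokens come from a set $\mathcal P$ of unit vectors with $|\langle z,z'\rangle|\le1/6$ for distinct $z,z'$. It contains orthonormal *task-specific* patterns $o_1,\dots,o_K$. The remaining *irrelevant* patterns form the set $\mathcal Q$. An input of class $y$ has one token $o_y$ and $n-1$ tokens from $\mathcal Q$, possibly repeated. Samples $(x,y)$ follow a distribution $\mathcal D$, under which the irrelevant tokens may depend on each other and on $y$.

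**Training method.** Let $\hat{\mathbb E}_t$ denote the average over the batch at step $t$. The updates are

$$w_s^{(t+1)}=w_s^{(t)}+\eta_r\hat{\mathbb E}_t[\zeta\nabla_{w_s}F_s],\qquad v_{s,r}^{(t+1)}=v_{s,r}^{(t)}+\eta_e\hat{\mathbb E}_t[\zeta\nabla_{v_{s,r}}F_s].\tag{2}$$

As in the earlier work, the selected tokens are held fixed when differentiating, and $\mathrm{ReLU}'(0)=1$. The multiplier $\zeta$ may depend arbitrarily on $s$, $t$ and the sample, subject to

$$\zeta\in[\lambda,1]\ \text{ if }s\in S_y,\qquad \zeta\in[-1,0]\ \text{ otherwise},\tag{3}$$

for a fixed $\lambda>0$. The training rule of Chowdhury et al. (2024) is $\zeta=\pm1$.

**The pre-trained model.** All experts satisfy $\|w_s^{(0)}\|\le R$ and $h_s^{(0)}(z)\le C$ for $z\in\mathcal P$. Fix $\gamma\in(0,1]$. A sample is *good* for $s\in S_c$ if $y=c$ and at most $l-1$ of its irrelevant tokens $q$, counted with multiplicity, satisfy $\langle w_s^{(0)},o_c-q\rangle<\gamma$.

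We assume that each class has an *important* expert $s_c\in S_c$. This means that a sample is good for $s_c$ with probability at least $2p>0$, and that at least a fraction $\alpha>0$ of its neurons satisfy $\langle v^{(0)}_{s_c,r},o_c\rangle\ge0$. The assumptions of Chowdhury et al. (2024) give these conditions with $p,\alpha=\Omega(1)$ and $\gamma=\Theta(1/d)$.

**Regular batches.** For $z\in\mathcal P$, let $\varphi_z(x)=\max_j|\langle x^{(j)},z\rangle|$, where the task-specific token is omitted from the maximum when $z=o_y$. For $\beta>0$, a batch is *$\beta$-regular* if

- $\hat{\mathbb E}_t[\varphi_z]\le\beta$ for every $z\in\mathcal P$, and
- for each $c$, at least a fraction $p$ of its samples are good for $s_c$.

For orthonormal patterns, the first condition says that each irrelevant pattern occurs in at most a fraction $\beta$ of the batch. The same batch may be used at every step.

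**Notation.** Put

$$\theta=m\eta_r,\qquad \tau=\eta_eT,\qquad \Lambda=\theta\tau T,\qquad \varepsilon=\beta+C/\tau,\qquad H=\varepsilon\tau .$$

A *constant*, including one hidden by $O(\cdot)$ in the lemmas and proofs, depends only on $l,R,p,\alpha,\lambda,L$. In particular, it does not depend on $d,k,m,n$ or $\gamma$.

Each neuron moves by at most $\eta_e$ per step, so $0\le f_c\le km(C+\tau)$. Hence (3) also covers softmax cross-entropy at any temperature of at least $km(C+\tau)$, with $\lambda=1/(1+e)$ and the temperature absorbed into the learning rates.

### 4.3 Main Generalization Results of Expert Pruning

Let $A$ be a sufficiently large constant. Lemmas 4.1–4.3 and Theorem 4.4 assume that $T\ge2$, that all batches are $\beta$-regular, and that

$$A\theta C(C+\eta_e)\le\gamma\eta_e,\qquad A\Lambda\varepsilon\le T,\tag{4}$$

$$A\kappa\varepsilon\le1,\tag{5}$$

$$\log\Lambda\ \ge\ \log A+\sqrt K\log(1+A\Lambda\varepsilon)+A\Lambda\varepsilon\sqrt\beta .\tag{6}$$

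Condition (4) limits the router's step size, (5) limits the number of kept experts, and (6) gives the permitted range of $\Lambda$.

Call $s\in S_c$ *selective* if $\langle w_s^{(T)},o_c-q\rangle\ge\log l$ for all $q\in\mathcal Q$. A selective expert gives $o_c$ a gate larger than $1/2$ on every input of class $c$.

**Lemma 4.1 (Important experts specialize).** *There is a constant $\mu>0$ such that each $s_c$ is selective, $h_{s_c}^{(T)}(o_c)\ge\mu\tau$, and $\Delta_{s_c}\ge\log\Lambda-O(1)$.*

**Lemma 4.2 (Every expert specializes or moves little).** *Every $s\in S_c$ satisfies at least one of the following:*

*(i) $s$ is selective and $h_s^{(T)}(o_c)\ge2LH$;*

*(ii) $\|w_s^{(T)}-w_s^{(0)}\|\le O(1)+\sqrt K\log(1+O(\Lambda\varepsilon))+O(\Lambda\varepsilon\sqrt\beta)$.*

Condition (6) separates the two bounds on router movement, which gives the certificate.

**Lemma 4.3 (A large norm change certifies the expert).** *If $s\in S_c$ and $|\Delta_s|\ge\Delta_{s_c}$, then $F_s(x)>mLH$ on every input of class $c$.*

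An expert outputs at most $mH$ on inputs of the other classes, so this bound is strong enough for classification.

**Theorem 4.4 (Generalization with no post-pruning fine-tuning).** *Suppose $T\ge2$, the batches are $\beta$-regular, and (4)–(6) hold. Then, for any number $k$ of experts,*

$$\hat f_y(x)>\max_{c\ne y}\hat f_c(x)\qquad\text{for every class }y\text{ and every input }x\text{ of class }y.$$

*In particular, one may keep a single expert per class. The conclusion also holds if the experts are ranked by $|\Delta_s|$.*

The theorem is deterministic, and it covers combinations of patterns that never occur in training. We now apply it to the data model of Chowdhury et al. (2024).

**Corollary 4.5 (Sample size and amount of fine-tuning).** *Let $\mathcal P$ be orthonormal, and let each irrelevant pattern occur in a sample with probability at most $C_0/d$, where $C_0\ge1$. Use one set of $N$ independent samples as the batch at every step. There is a constant $A'$, depending also on $C_0$, such that for any $k$, any $\kappa\le d/A'$ and any $\delta\in(0,1)$, the conclusion of Theorem 4.4 holds with probability at least $1-\delta$ in each of these cases.*

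*(i) $N\ge A'\kappa\log(2\kappa/\delta)$, $\ T\ge2$, $\ \Lambda=8A$, and $\tau\ge A'\big(C\kappa+\sqrt{C(C+\eta_e)/\gamma}\big)$.*

*(ii) $K=2$, $\ N\ge A'd\log(d/\delta)$, $\ T\ge\Lambda$, $\ \tau\ge A'Cd$, the first inequality in (4) holds, and*

$$A'\le\Lambda\le d^{3/2}(\log d)/A'.$$

*For fresh batches of size $N$, replace $\delta$ by $\delta/T$ in the bounds on $N$.*

Take $C=O(1)$ and $\gamma=\Theta(1/d)$. Part (i) needs $O(\kappa+\sqrt d)$ steps when $\eta_e=\Theta(1)$, and only two steps when $\eta_e$ is large. For $\kappa=O(\sqrt d)$ and $\eta_e=\Theta(1)$, it permits $\eta_r=\Theta(\eta_e/(md))$ and $T=\Theta(\sqrt d/\eta_e)$. These are the orders in the theorems of Chowdhury et al. (2024), so the improvement does not rely on a different training regime. That paper writes its conditions on $\eta_r$ and $T$ as one-sided bounds. The next section shows that $\Lambda$ must be bounded on both sides.

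## 5 Tightness Results

**Theorem 5.1 (Limits of pruning).** *Let $K=2$, $m=1$, $l=2$, $n=3$ and $\zeta=\pm1$. For all large $d\equiv2\pmod4$, each statement below holds for some distribution and pre-trained model satisfying Section 4.2, with $C=0$, $R=5$, $\alpha=\gamma=1$ and $p=1/5$. The patterns are orthonormal, the irrelevant tokens are independent of the label, and each irrelevant pattern occurs with probability $O(1/d)$.*

*(i) **Too many kept experts.** Use the same $N$ samples at every step. Suppose each class makes up at least $2/5$ of them, and each irrelevant pattern occurs in at most a fraction $1/\Lambda$ of them. If $\kappa>30\min\{N,d\}+1$, then every choice of $\kappa$ experts per class has positive test error.*

*(ii) **Too much fine-tuning.** Put $M=(d-2)/2$. Use population gradients, with $T\ge\Lambda$ and $2000M^{3/2}\log M\le\Lambda\le M^2$. The unpruned model has zero test error, but router-norm pruning to one expert per class gives error at least $1/2$.*

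*(iii) **Too little fine-tuning.** If $\Lambda\le1$, even the unpruned model has positive test error.*

For fixed $\Lambda$, a random training set meets the hypotheses of (i) with probability tending to one as $\min\{N,d\}\to\infty$. So in the regime of Corollary 4.5(i), this training method requires $\kappa=O(d)$ and $N=\Omega(\kappa)$. Parts (ii) and (iii) match the two ends of the range in Corollary 4.5(ii).

## 6 Conclusion

In the analyzed model, the change in a router's norm certifies that its expert has learned the task. One expert per class therefore suffices without retraining, and the sample size depends on the number of kept experts rather than on the dimension or the size of the layer. Very long fine-tuning can destroy the certificate, because small movements along many irrelevant directions add up in the norm. Token-choice routing, noisy task-specific tokens and losses whose derivatives vanish during training are not covered here.

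## A Preliminaries

**Small quantities.** The constant $A$ is chosen last, and no other constant in Appendices A–E depends on it. Conditions (4)–(6) give

$$\varepsilon\le1/A,\qquad \theta H=\Lambda\varepsilon/T\le1/A,\qquad \Lambda\ge A,\qquad \Lambda\beta^{3/2}\le\Lambda\varepsilon\sqrt\beta\le(\log\Lambda)/A .$$

The last chain implies $\beta\Lambda\varepsilon\le A^{-4/3}\Lambda^{-1/3}(\log\Lambda)^{4/3}$ and $\beta\log\Lambda\le A^{-2/3}\Lambda^{-2/3}(\log\Lambda)^{5/3}$. Therefore each of

$$\beta,\qquad C/\tau,\qquad\theta H,\qquad1/\Lambda,\qquad\beta\Lambda\varepsilon,\qquad\beta\log\Lambda\tag{7}$$

is smaller than any prescribed constant once $A$ is large.

**Notation.** Fix $s\in S_c$ and drop the index $s$. Put $H_t=C+\beta\eta_et$, so that $H_T=H$ and $\theta HT=\Lambda\varepsilon$. The index $*$ marks the task-specific token of a sample.

If that token is not selected, then $G_*=0$. Otherwise $G_*=e^u/(e^u+Z)$, where $u$ is its logit and $Z$ is the sum of the exponentiated logits of the other $l-1$ selected tokens. If all irrelevant logits lie in $[-R',R']$, then $e^{-R'}\le Z\le le^{R'}$. Thus

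$$G_*(1-G_*)\le le^{R'-|u|},\qquad e^uG_*(1-G_*)\ge G_*^2e^{-R'}.\tag{8}$$

The first bound uses $G_*(1-G_*)\le\min\{e^u/Z,Z/e^u\}$. The second uses $e^uG_*(1-G_*)=G_*^2Z$.

**Lemma A.1 (Neuron updates).** *At every step:*

*(i) $0\le h^{(t)}(z)\le H_t$ for all $z\in\mathcal P\setminus\{o_c\}$.*

*(ii) $h^{(t)}(o_c)\le C+\eta_et$ and $h^{(t+1)}(o_c)\ge h^{(t)}(o_c)-\beta\eta_e$.*

*(iii) If $\langle v_r^{(t)},o_c\rangle\ge0$, then $\langle v_r^{(t+1)}-v_r^{(t)},o_c\rangle\ge\eta_e\big(\hat{\mathbb E}_t[\zeta G_*1_{y=c}]-\beta\big)$.*

*Proof.* By (1) and (2),

$$\langle v_r^{(t+1)}-v_r^{(t)},z\rangle=\eta_e\hat{\mathbb E}_t\Big[\zeta\sum_jG_j1_{\langle v_r^{(t)},x^{(j)}\rangle\ge0}\langle x^{(j)},z\rangle\Big].$$

Apart from the terms with $x^{(j)}=z=o_y$, the right side is at most $\beta\eta_e$ in absolute value, by regularity. The excluded terms are nonnegative if $z=o_c$ and nonpositive otherwise. The whole expression is at most $\eta_e$. The claims follow because ReLU is nondecreasing and $1$-Lipschitz. ∎

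Next we split a router update into a *signal*, which improves the routing of $o_c$, and a small *background*. Choose any *cap* $U_t\ge H_t$ and define

$$E_t=\max\{h^{(t)}(o_c)-U_t,0\},\qquad a_t=\theta E_t\,\hat{\mathbb E}_t[\zeta1_{y=c}G_*(1-G_*)]\ge0,$$

$$\xi_t=\theta E_t\,\hat{\mathbb E}_t\Big[\zeta1_{y=c}G_*\sum_{j\ne*}G_j(o_c-x^{(j)})\Big],\qquad\omega_t=w^{(t+1)}-w^{(t)}-\xi_t .$$

The signal is $\xi_t$ and the background is $\omega_t$.

**Lemma A.2 (Router updates).** *There are numbers $b_{1,t},\dots,b_{K,t}$ such that, for all $q\in\mathcal Q$ and $c'\in[K]$:*

*(i) $\|\xi_t\|\le2a_t$, $\ \langle\xi_t,o_c\rangle\ge a_t/2$, and $\langle\xi_t,o_c-q\rangle\ge a_t/2$.*

*(ii) $\|\omega_t\|\le\theta U_t$, $\ |\langle\omega_t,q\rangle|\le\beta\theta U_t$, and $|\langle\omega_t,o_{c'}\rangle-b_{c',t}|\le\beta\theta U_t$.*

*(iii) $\|\omega_t-\sum_{c'}b_{c',t}o_{c'}\|\le\sqrt\beta\,\theta U_t$.*

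*(iv) $|b_{c',t}|\le\theta U_t\hat{\mathbb E}_t[1_{y=c'}G_*(1-G_*)]$. If $h^{(t)}(o_c)\ge U_t$, then $b_{c,t}\ge0$.*

*Proof.* The vector $\xi_t$ is a nonnegative combination, of total weight $a_t$, of vectors $o_c-q'$ with $q'\in\mathcal Q$. We have $\langle o_c-q',o_c\rangle\ge5/6$ and $\langle o_c-q',o_c-q\rangle\ge1-3/6$. This proves (i).

The router gradient is

$$\nabla_wF=m\sum_jG_j\sum_iG_i\big(h(x^{(j)})-h(x^{(i)})\big)x^{(j)},$$

which is linear in $h$. Put $\tilde h=\min\{h^{(t)},U_t\}$. By Lemma A.1(i), $h^{(t)}(z)=\tilde h(z)+E_t1_{z=o_c}$ on $\mathcal P$. The second summand produces $\xi_t$. Hence

$$\omega_t=\theta\,\hat{\mathbb E}_t\Big[\zeta\sum_j\pi_jx^{(j)}\Big],\qquad\pi_j=G_j\sum_iG_i\big(\tilde h(x^{(j)})-\tilde h(x^{(i)})\big).$$

Here $|\pi_j|\le U_tG_j(1-G_j)$, so $\sum_j|\pi_j|\le U_t$. Set $b_{c',t}=\theta\hat{\mathbb E}_t[\zeta1_{y=c'}\pi_*]$. These bounds and regularity give (ii) and the first part of (iv). If $h^{(t)}(o_c)\ge U_t$, then $o_c$ maximizes $\tilde h$, so $\pi_*\ge0$ on class $c$. This completes (iv).

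The vector in (iii) is $\omega'=\theta\hat{\mathbb E}_t[\zeta\sum_{j\ne*}\pi_jx^{(j)}]$. Regularity gives $|\langle\omega',q\rangle|\le\beta\theta U_t$ for all $q\in\mathcal Q$. Expanding one factor of $\langle\omega',\omega'\rangle$ then gives $\|\omega'\|^2\le\beta\theta^2U_t^2$. ∎

**Lemma A.3 (Logarithmic growth).** *If $D_0=0$ and $|D_{i+1}-D_i|\le\sigma e^{-|D_i|}$ for $i<t$, then*

$$|D_t|\le\log(1+t\sigma e^\sigma)\le\sigma+\log(1+t\sigma).$$

*Proof.* For $0\le z\le\sigma$ we have $e^z\le1+ze^\sigma$. Taking $z=\sigma e^{-|D_i|}$ gives $e^{|D_{i+1}|}\le e^{|D_i|}+\sigma e^\sigma$. Sum over $i$. ∎

## B Proof of Lemma 4.1

Let $s=s_c$, use the caps $U_t=H_t$, and write $u_t=\langle w^{(t)},o_c\rangle$. Define

$$g=e^{-2R-1}/l,\qquad\mu=\alpha\lambda pg/2,\qquad\chi=\lambda pg^2e^{-R-1},\qquad t_1=\lceil4C/(\mu\eta_e)\rceil .$$

By (7), we may assume $\beta\le\mu/4$, $\ \beta\Lambda\varepsilon\le1/4$ and $t_1\le\lceil T/2\rceil$. We prove by induction on $t\le T$ that

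$$\langle w^{(t)}-w^{(0)},o_c-q\rangle>-\gamma\quad\text{and}\quad|\langle w^{(t)}-w^{(0)},q\rangle|\le1\qquad\text{for all }q\in\mathcal Q.\tag{9}$$

This is clear for $t=0$. In Steps 1–3, assume it holds at all times $i<t$.

**Step 1: the neurons learn.** At time $i<t$, a good sample has at most $l-1$ irrelevant tokens with logit at least $u_i$, so $o_c$ is selected. No irrelevant logit exceeds $u_i+2R+1$, so $G_*\ge g$.

By Lemma A.1(iii), each neuron that starts nonnegative along $o_c$ stays so, and gains at least $\eta_e\lambda pg/2$ per step. Thus

$$h^{(i)}(o_c)\ge\mu\eta_ei\qquad(i\le t).\tag{10}$$

For $i<t_1$ we have $H_i\le2C$. For $t_1\le i<t$ we have $C\le\mu\eta_ei/4$, and so

$$H_i\le\mu\eta_ei/2\le E_i,\qquad b_{c,i}\ge0,\qquad a_i\ge\chi\theta E_ie^{-u_i}.\tag{11}$$

The last inequality applies (8), with $R'=R+1$, to the good samples.

**Step 2: the routing margin survives.** By Lemma A.2(ii) and (4), the backgrounds before time $t_1$ have total norm at most

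$$2\theta Ct_1\le\frac{8\theta C(C+\eta_e)}{\mu\eta_e}\le\frac\gamma4 .$$

For $i\le t$, put $X_i=\sum_{j<i}a_j+\sum_{t_1\le j<i}b_{c,j}$. All its terms are nonnegative. Lemma A.2(i)–(ii) gives

$$\langle w^{(i)}-w^{(0)},o_c-q\rangle\ \ge\ -\frac\gamma2+\frac{X_i}2-2\beta\theta\sum_{t_1\le j<i}H_j.\tag{12}$$

The last term has size at most $2\beta\Lambda\varepsilon\le1/2$. So if $X_t\ge1$, the right side at $i=t$ is at least $-\gamma/2$.

If $X_t<1$, then $u_j\le R+\gamma/4+2X_t+\beta\Lambda\varepsilon\le R+3$ for all $j<t$. By (11) and (7),

$$a_j\ge\chi e^{-R-3}\theta H_j\ge4\beta\theta H_j\qquad(t_1\le j<t).$$

The right side of (12) at $i=t$ is again at least $-\gamma/2$. This proves the first part of (9).

**Step 3: the irrelevant logits stay bounded.** The backgrounds change the logit of $q$ by at most $\beta\Lambda\varepsilon\le1/4$ in total.

For the signals, fix $i<t$, and let $\Gamma_i$ be the largest value of $G_*(1-G_*)$ over the class-$c$ samples of the batch. On those samples $|\langle o_c-x^{(j)},q\rangle|\le2\varphi_q(x)$. Therefore

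$$|\langle\xi_i,q\rangle|\le2\beta\theta E_i\Gamma_i .$$

Among the samples on which $o_c$ is selected, $Z$ varies by a factor of at most $e^{2R+2}$. The same holds for $G_*(1-G_*)$, because its logarithm is $1$-Lipschitz in $\log Z$. The good samples then give $a_i\ge\lambda pe^{-2R-2}\theta E_i\Gamma_i$. Hence $|\langle\xi_i,q\rangle|\le O(\beta)\,a_i$.

Put $Y_i=\frac12\sum_{j<i}a_j$. By (12), the logit of $o_c$ exceeds every irrelevant logit by at least $Y_i-2R-1$. Also $E_i\le\tau$ by Lemma A.1(ii). Consequently

$$0\le Y_{i+1}-Y_i\le le^{2R+1}\theta\tau\,e^{-Y_i}.$$

Lemma A.3 gives $Y_t=O(\theta\tau+\log\Lambda)$. Since $\beta\tau\le H$, the signals change the logit of $q$ by $O(\theta H+\beta\log\Lambda)$ in total. This is at most $1/2$ by (7), and the induction is complete.

**Step 4: the router grows.** Now (10) and (11) hold with $t=T$. In particular, $h^{(T)}(o_c)\ge\mu\tau$.

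Let $V_i=u_i+\beta\theta\sum_{j<i}H_j$, so that $u_i\le V_i\le u_i+1$. For $t_1\le i<T$, Lemma A.2 and (11) give $V_{i+1}-V_i\ge a_i/2$. Thus

$$e^{V_{i+1}}-e^{V_i}\ge e^{u_i}a_i/2\ge\chi\mu\theta\eta_e\,i/4 .$$

The indices $\lceil T/2\rceil\le i<T$ sum to at least $T^2/6$ when $T\ge2$. So $e^{V_T}\ge\chi\mu\Lambda/24$, and

$$\Delta_s\ge u_T-R\ge\log\Lambda-O(1).$$

All irrelevant logits are at most $R+1$, and $\Lambda\ge A$. Hence the expert is selective. ∎

## C Proof of Lemma 4.2

Put $U=(2L+1)H$. Let $t_0$ be the first $t<T$ with $h^{(t)}(o_c)>U$, and let $t_0=T$ if there is none.

For $t<t_0$, use the cap $U_t=U$, so that $a_t=0$ and $\xi_t=0$. For $t\ge t_0$, use $U_t=H$. If $t_0<T$, Lemma A.1(ii) gives

$$h^{(t)}(o_c)\ge U-\beta\tau\ge2LH\qquad(t_0\le t\le T).\tag{13}$$

Hence $b_{c,t}\ge0$ for $t_0\le t<T$. By (7), we may assume $\theta U\le1$ and $\beta\theta UT\le1/2$. Define

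$$D_{c',t}=\sum_{i<t}b_{c',i},\qquad X=\sum_{t<T}a_t,\qquad\bar X=8R+6+2\log l .$$

We first show that $D_{c,t}\ge-2R-2$ for all $t$. For $t<t_0$, Lemma A.2(ii) gives $\langle w^{(t)},o_c-q\rangle\le2R+1+D_{c,t}$ for every $q\in\mathcal Q$. If $D_{c,t}<-2R-1$, then $o_c$ ranks below all $n-1\ge l$ irrelevant tokens of each class-$c$ sample. It is not selected, and $b_{c,t}=0$. In all cases $|b_{c,t}|\le1$. From time $t_0$ on, $D_{c,t}$ is nondecreasing. This proves the claim.

Lemma A.2(i)–(ii) now gives

$$\langle w^{(T)},o_c-q\rangle\ge X/2-4R-3\qquad\text{for all }q\in\mathcal Q .$$

**Case $X\ge\bar X$.** The expert is selective. Since $X>0$, we have $t_0<T$, and (13) gives alternative (i).

**Case $X<\bar X$.** The signals have total norm at most $2\bar X$. With the constant $R'=R+2\bar X+1$, we have at all times

$$|\langle w^{(t)},q\rangle|\le R',\qquad|\langle w^{(t)},o_{c'}\rangle-D_{c',t}|\le R'.$$

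By Lemma A.2(iv) and (8), $|b_{c',t}|\le\sigma e^{-|D_{c',t}|}$, where $\sigma=le^{2R'}\theta U=O(\theta H)$. By (7), $\sigma\le1$. Lemma A.3 gives $|D_{c',T}|\le\log(1+O(\Lambda\varepsilon))$ for every $c'$. Finally, Lemma A.2(iii) and the orthonormality of $o_1,\dots,o_K$ give

$$\|w^{(T)}-w^{(0)}\|\le2\bar X+\sqrt K\max_{c'}|D_{c',T}|+\sqrt\beta\,\theta UT .$$

This is alternative (ii). ∎

## D Proof of Lemma 4.3

The constants in Lemmas 4.1 and 4.2 do not depend on $A$. For large $A$, condition (6) therefore makes the lower bound on $\Delta_{s_c}$ strictly larger than the bound in Lemma 4.2(ii). In particular, $\Delta_{s_c}>0$.

Since $|\Delta_s|\le\|w_s^{(T)}-w_s^{(0)}\|$, an expert with $|\Delta_s|\ge\Delta_{s_c}$ must satisfy Lemma 4.2(i). On an input of class $c$, it has $G_*>1/2$. Thus $F_s(x)\ge mG_*h_s^{(T)}(o_c)>mLH$. ∎

## E Proof of Theorem 4.4

Let $x$ have class $y$, and let $c\ne y$. No token of $x$ equals $o_c$, so Lemma A.1(i) gives $\hat f_c(x)\le\kappa mH$. All expert outputs are nonnegative.

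If $s_y$ is kept, Lemma 4.1 and (5) give

$$\hat f_y(x)\ge m\mu\tau/2>\kappa m\varepsilon\tau=\kappa mH .$$

If $s_y$ is pruned, then under either ranking all $k_y$ kept experts of $S_y$ satisfy $|\Delta_s|\ge\Delta_{s_y}$. Lemma 4.3 gives

$$\hat f_y(x)>k_ymLH\ge\kappa mH .\qquad∎$$

## F Proof of Corollary 4.5

**Sampling.** The following bound holds for any pattern set. Suppose $\mathbb E\varphi_z\le\beta/(2e)$ for all $z$, and $\beta N\ge1$. The Chernoff bound for independent variables in $[0,1]$ gives

$$\mathbb P\big[\hat{\mathbb E}\varphi_z>\beta\big]\le\Big(\frac{e\,\mathbb E\varphi_z}\beta\Big)^{\beta N}\le\frac{2e\,\mathbb E\varphi_z}{\beta}\,2^{-\beta N}.$$

By the lower-tail Chernoff bound, fewer than $pN$ samples are good for $s_c$ with probability at most $e^{-pN/4}$. A batch therefore fails to be $\beta$-regular with probability at most

$$Ke^{-pN/4}+\frac{2e}\beta\,2^{-\beta N}\sum_{z\in\mathcal P}\mathbb E\varphi_z.\tag{14}$$

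In the corollary, $\mathbb E\varphi_z\le C_0/d$ and $\sum_z\mathbb E\varphi_z\le C_0$. Also $K\le1/(2p)$, since the good samples of different classes are disjoint. For each choice of $\beta$ below and large $A'$, the hypotheses of (14) hold, its value is at most $\delta$, and $\varepsilon\le2\beta$. For fresh batches, take a union bound over the steps.

**Part (i).** Take $\beta=1/(16A^2\sqrt K\kappa)$. Then $A\Lambda\varepsilon\le1/(\sqrt K\kappa)$, which gives (5) and the second inequality in (4). The right side of (6) is at most $\log A+2<\log(8A)$.

Since $\theta=\Lambda\eta_e/\tau^2$, the first inequality in (4) reads $8A^2C(C+\eta_e)\le\gamma\tau^2$. This follows from the assumption on $\tau$.

**Part (ii).** Take $\beta=2eC_0/d$, which is small because $d\ge A'$. Condition (5) holds, and $A\Lambda\varepsilon\le\Lambda\le T$. It remains to check (6).

If $\Lambda\le1/\beta$, its right side is at most $\log A+\sqrt2\log(1+2A)+2A\sqrt\beta\le\log A'$.

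Otherwise $\log\Lambda>\log(1/\beta)$. For large $A'$, we also have $\Lambda\le\beta^{-3/2}\log(1/\beta)/(10A)$. The right side of (6) is then at most

$$\log A+\sqrt2\log\Big(1+\tfrac15\beta^{-1/2}\log\tfrac1\beta\Big)+\tfrac15\log\tfrac1\beta=\Big(\tfrac1{\sqrt2}+\tfrac15+o(1)\Big)\log\tfrac1\beta$$

as $\beta\to0$. This is less than $\log(1/\beta)$ when $A'$ is large. ∎

## G Proof of Theorem 5.1

With orthonormal patterns, a negative coordinate of a neuron never changes. The negative coordinates below may be arbitrarily close to zero, so the neuron norms can also be taken bounded.

A *standard* expert of class $c$ starts with router $o_c$. Its neuron is zero along $o_c$ and negative along all other patterns. It is important, its output is at most $\tau$, and its output on the other class is zero.

**Part (i).** Let $x=(o_y,q,q)$, with $y$ and $q$ independent and uniform. Each class has one standard expert. The other experts of class 1 have neurons negative along every pattern, and always output zero. The other experts of class 2 are *decoys*. A decoy starts with router $o_1-o_2$, and its neuron is negative along $o_1,o_2$ and zero along $\mathcal Q$.

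The frequency assumption gives $h^{(t)}(q)\le\tau/\Lambda$ for a decoy. So each of its logits moves by at most $T\theta\tau/(4\Lambda)=1/4$. It therefore always selects $(q,q)$ on class 2 and $(o_1,q)$ on class 1.

Only class 1 moves its router, and it does so in the directions $o_1-q$. Thus the gap between the logits of $o_1$ and $q$ stays in $[1,3/2]$, and the gate of $q$ on class 1 stays in $[1/6,1/3]$.

Let $\nu_y(q)$ be the fraction of the training set equal to $(o_y,q,q)$. Then

$$\sum_q\big(\nu_2(q)-\nu_1(q)/3\big)\ge\tfrac25-\tfrac15=\tfrac15 .$$

At most $\min\{N,d\}$ terms are nonzero, so the term of some $q$ is at least $1/(5\min\{N,d\})$. Along this $q$, every decoy neuron grows by at least $\eta_e/(5\min\{N,d\})$ per step.

Any $\kappa$ experts of class 2 include at least $\kappa-1$ decoys. On the input $(o_1,q,q)$, we obtain

$$\hat f_2\ge\frac{(\kappa-1)\tau}{30\min\{N,d\}}>\tau\ge\hat f_1 .$$

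**Part (ii).** Let $x=(o_y,q_i,q_i')$, with $y$ and $i\in[M]$ independent and uniform. Split $[M]$ into halves $I_1$ and $I_2$. Each class has a standard expert and one decoy. The class-1 decoy starts with router $3(o_2-o_1)$. Its neuron is zero along $q_i$ for $i\in I_1$ and negative along all other patterns. The class-2 decoy is symmetric and uses $I_2$.

*The decoys move far.* For the class-1 decoy, $h^{(t)}(q_i)\le\tau/(2M)$. So each irrelevant logit moves by at most $\Lambda/(8M^2)\le1/8$. By induction, $o_1$ is never selected, and the logit of $o_2$ is nondecreasing.

Fix $i\in I_1$. On class 1, the decoy selects $(q_i,q_i')$, with both gates in $[2/5,3/5]$. On class 2, it selects $o_2$, and the gate of $q_i$ is at most $1/(1+e^{23/8})<1/15$. Thus

$$h^{(t)}(q_i)\ge\frac{\eta_et}{2M}\Big(\frac25-\frac1{15}\Big)=\frac{\eta_et}{6M}.$$

Class 2 does not change the logit of $q_i'$, since $h(o_2)=h(q_i')=0$. Class 1 decreases it by at least

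$$\sum_{t<T}\frac\theta{2M}\cdot\frac15\cdot\frac{\eta_et}{6M}\ge\frac\Lambda{240M^2}.$$

There are $M/2$ such coordinates. Hence each decoy has

$$\Delta\ge\frac{\Lambda}{340M^{3/2}}-3\sqrt2\ge5\log M-5 .$$

*The standard experts move less.* Each router update of a standard expert is a nonnegative combination of vectors $o_c-q$. Let $W_t$ be the total weight of these vectors before time $t$. The logit of $o_c$ is $1+W_t$, and all irrelevant logits are nonpositive. So $0\le W_{t+1}-W_t\le\theta\tau e^{-W_t}$, with $\theta\tau=\Lambda/T\le1$. Lemma A.3 gives

$$\Delta\le2W_T\le2+2\log(1+\Lambda)\le4\log M+4 .$$

For large $M$, pruning therefore keeps the two decoys. On inputs with $i\notin I_y$, which have probability $1/2$, the score of the true class is then zero. These inputs are misclassified.

Before pruning, the standard expert of the true class has gate at least $1/2$ at all times. So $h^{(T)}(o_y)\ge\tau/4$, and its output is at least $\tau/8$. The other class has score at most $\tau/(2M)$. Hence the unpruned model makes no error.

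**Part (iii).** Use the distribution of part (i), and fix $q_1\in\mathcal Q$. Give each class a single expert, which is standard except that its router starts at $o_c+2q_1$. Every class-$c$ sample without $q_1$ is good, so the expert is important for large $d$.

Each logit moves by at most $\theta\tau T/4\le1/4$. On the input $(o_1,q_1,q_1)$, the class-1 expert therefore still selects both copies of $q_1$ and outputs zero. This input is misclassified. ∎
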